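# Sharp Bounds on the Path Length of Optimization-Based Bearing-Only Visual Homing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the length of the paths produced by the gradient homing laws of Tron and Daniilidis, for a holonomic robot with a compass and exact bearings. These laws are parametrized by a reshaping function. The *stretch* of a law is its worst-case ratio of path length to initial distance from home. Let $\Lambda=1.6837\ldots$ be the positive solution of $\Lambda=\coth(\Lambda-1)$. We show that every $C^1$ reshaping function satisfying their convergence conditions has stretch at least $\Lambda$, already with two landmarks in the plane. We then prove that the Average Landmark Vector method has stretch exactly $\Lambda$, in every dimension $n\ge2$ and for any number of landmarks not all collinear with home. It is therefore worst-case optimal in this family, while the squared-angle law is strictly worse. Finally, we give a nonsmooth function outside the family whose stretch in the plane lies between $\sqrt2$ and $1.54$.

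## I. INTRODUCTION

Consider a robot that has stored the directions of a few landmarks as seen from home, and must return there by comparing them with the directions it currently sees. Tron and Daniilidis [1] solve this problem with a family of costs whose gradients need no range information. Each cost is specified by a *reshaping function* $f$. The choice $f(c)=1-c$ gives the Average Landmark Vector (ALV) method [2].

Convergence does not tell us how far the robot has to travel. In the simulations of [1], the ALV paths look slightly more direct than those of a second choice, the squared bearing angle, and the effect of $f$ is left for future work. We ask how long the detours can be, and how much a better $f$ can shorten them.

***Previous work.*** The framework of [1] was extended to formations in [3]. In that setting, Wang, Andersson and Tron [4] relax the conditions on $f$ and tune it numerically on sampled initial conditions. They shorten bearing-only paths by about 8% in simulation.

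The ALV cost is a sum of distances plus an affine function, so it is convex (see also [5]). Its gradient curves are therefore self-approaching, or self-contracted. Such curves have stretch at most $5.3331\ldots$ in the plane [6], and at most $2^{O(n\log n)}$ in $\mathbb R^n$ [7], [8]. Convexity alone cannot give a bound independent of $n$, since quadratic costs can have stretch of order $\sqrt n$ [8]. To our knowledge, the exact stretch was not known for any law in [1].

***Paper contributions.*** We assume a global compass, exact bearings and a holonomic robot. In §III, we construct scenes that force stretch at least $\Lambda$ for every admissible $f$. In §IV, we prove the matching upper bound for the ALV method, using a Lyapunov function that decreases by at least the distance traveled. Together, these results determine the best worst-case path length in the family of [1]. In §V, we show that leaving the family gives a real but limited improvement in the plane.

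## II. NOTATION AND DEFINITIONS

A *scene* consists of a home location $x_g\in\mathbb R^n$, $n\ge 2$, and $N\ge2$ landmarks $x_i\ne x_g$, not all on one line through $x_g$. For a robot at $x$, define

$$d_i=\|x_i-x\|,\qquad \beta_i=\frac{x_i-x}{d_i},\qquad r=\|x_g-x\|.$$

We write $\rho_i$ and $\beta_{gi}$ for the values of $d_i$ and $\beta_i$ at home, and set $c_i=\beta_i\cdot\beta_{gi}$. Note that

$$x_g-x=d_i\beta_i-\rho_i\beta_{gi}.\tag{1}$$

The closed-loop system of [1] is

$$\dot x=u=-\nabla\varphi,\qquad \varphi=\sum_{i=1}^N d_i f(c_i).\tag{2}$$

Explicitly, $u=\sum_i\bigl[f(c_i)\beta_i+\dot f(c_i)(\beta_{gi}-c_i\beta_i)\bigr]$, where $\dot f$ is the derivative of $f$.

We call $f$ *admissible* if it satisfies the following conditions. They are those of [1], except that we do not require $\dot f(1)$ to be finite.

**Assumption II.1.** The function $f$ is continuous on $[-1,1]$ and $C^1$ on $(-1,1)$. Moreover, $f(1)=0$ and, for $-1<c<1$,

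$$\dot f(c)<0,\qquad f(c)+(1-c)\dot f(c)\le0.\tag{3}$$

A *trajectory* is a solution of (2) in the region where $\varphi$ is $C^1$. When $\varphi$ is convex, we include all solutions of $\dot x\in-\partial\varphi(x)$, which exist and are unique for every initial point [9]. In particular, ALV trajectories may pass through landmarks.

The *stretch* of $f$ is

$$S_{n,N}(f)=\sup\frac{\int_0^{t_1}\|\dot x\|\,dt+r(t_1)}{r(0)},\tag{4}$$

where the supremum is over scenes, trajectories with $r(0)>0$, and times $t_1$. The numerator is nondecreasing in $t_1$. For a trajectory converging to $x_g$, it tends to the total length.

Finally, for $0\le\sigma<1$, let

$$A=1+\operatorname{artanh}\sigma,\qquad q=1-\sigma A,\qquad \ell=\sigma+(1-\sigma^2)A=A+\sigma q.\tag{5}$$

Then $d\ell/d\sigma=2q$. The function $q$ is decreasing and has a unique zero $\sigma_*=0.5939\ldots<3/5$. On $[0,\sigma_*]$, the function $\ell$ increases from $1$ to

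$$\Lambda=\ell(\sigma_*)=A(\sigma_*)=1/\sigma_*=1.6837\ldots$$

Equivalently, $\Lambda=\coth(\Lambda-1)$.

## III. A LOWER BOUND FOR ALL ADMISSIBLE FUNCTIONS

Our scenes have all the landmarks in one small cluster. In such a scene, the robot first moves to the ray from the cluster through home, along a curve that is almost independent of where home lies on that ray.

Use polar coordinates $(R,\theta)$ in a plane, and put

$$F(\theta)=f(\cos\theta),\qquad m=F/F'.$$

For $0<\theta_0<\pi$, let $\Gamma$ be the curve

$$R(\theta)=\exp\Bigl(-\int_\theta^{\theta_0}m\Bigr),\qquad \theta_0\ge\theta>0.$$

It starts at $x_0=(\cos\theta_0,\sin\theta_0)$. When $m\ge0$, it has a finite length $L$ and ends at a point $(p,0)$.

**Lemma III.1.** Suppose that $f$ is $C^1$, $f\ge0$ and $\dot f<0$ on an interval $(c_0,1)$ containing $\cos\theta_0$. Then, for all $n,N\ge2$ and $a\ge0$,

$$S_{n,N}(f)\ge\frac{L+|p-a|}{\|x_0-(a,0)\|}.$$

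*Proof.* By continuity, we may assume $a>0$. Put $x_g=(a,0)$ and $x_i=(0,i\varepsilon)$. The field $u$ is tangent to this plane. As $\varepsilon\to0$, the field $u/N$ converges to $-\nabla(RF(\theta))$, uniformly on compact subsets of the sector $R>0$, $0<\theta<\arccos c_0$. The limit system is

$$\dot R=-F,\qquad R\dot\theta=-F'<0.$$

Fix $\theta_1\in(0,\theta_0)$. Near the arc of $\Gamma$ with $\theta\ge\theta_1$, trajectories satisfy $dR/d\theta=Rm(\theta)+o(1)$ uniformly. By Peano's theorem and Gronwall's inequality, trajectories from $x_0$ exist up to the angle $\theta_1$ and converge to this arc in $C^1$. In (4), let first $\varepsilon\to0$ and then $\theta_1\to0$. ∎

For the ALV method, $\Gamma$ is an arc of a parabola. Comparing other choices of $f$ with it gives our first main result. Let $\theta_*=2\arcsin\sigma_*\approx72.9^\circ$.

**Theorem III.2.** If $f$ is admissible, then $S_{n,N}(f)\ge\Lambda$ for all $n,N\ge2$. The inequality is strict unless $f$ is a multiple of $1-c$ on $[\cos\theta_*,1]$.

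*Proof.* The second condition in (3) says exactly that $m(\theta)\le\tan(\theta/2)$. Hence

$$R(\theta)\ge\frac{\cos^2(\theta_0/2)}{\cos^2(\theta/2)}.$$

Apply Lemma III.1 with $a=0$. Since $1-p=\int_0^{\theta_0}Rm\,d\theta$, we obtain

$$S_{n,N}(f)\ge L+p=1+\int_0^{\theta_0}R\bigl(\sqrt{1+m^2}-m\bigr)\,d\theta.$$

The factor $\sqrt{1+m^2}-m$ is positive and strictly decreasing in $m$. We insert the bounds on $m$ and $R$, and substitute $s=\sin(\theta/2)$, $s_0=\sin(\theta_0/2)$:

$$L+p\ge1+(1-s_0^2)\int_0^{s_0}\frac{2\,ds}{(1-s)(1+s)^2}=\ell(s_0).$$

Here we used the antiderivative $A(s)-1/(1+s)$. Now take $\theta_0=\theta_*$. Equality requires $F/F'=\tan(\theta/2)$ on $(0,\theta_*)$, which makes $F$ a multiple of $1-\cos\theta$ there. ∎

As an example, consider the second function proposed in [1], $f(c)=\frac12\arccos^2c$. It has $m=\theta/2$. Taking $\theta_0=1.4$ gives

$$S_{n,N}(f)\ge\exp(-0.49)\Bigl(1+2\int_0^{0.7}\exp(m^2)\sqrt{1+m^2}\,dm\Bigr)>1.71,$$

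because the integrand is at least $1+\frac32m^2+\frac78m^4$.

## IV. THE EXACT STRETCH OF THE ALV METHOD

In this section $f(c)=1-c$, so that

$$u=\sum_i(\beta_i-\beta_{gi}),\qquad \varphi=\sum_i d_i(1-c_i).$$

We show that no scene is worse than those of §III. Until §IV-C, we consider a trajectory that avoids $x_g$ and the landmarks. A prime now denotes the derivative with respect to arc length.

### A. A Lyapunov function for the remaining length

Define the direction of home, the direction of motion, and the cosine between them:

$$e=\frac{x_g-x}{r},\qquad T=\frac{u}{\|u\|},\qquad \gamma=e\cdot T.$$

By (1),

$$(\beta_i-\beta_{gi})\cdot(x_g-x)=(d_i+\rho_i)(1-c_i).\tag{6}$$

Some $c_i$ is less than $1$, since otherwise (1) would make all the home bearings parallel. Thus $u\ne0$ and $0<\gamma\le1$. Also, $r'=-\gamma$.

Let

$$D_i=\max(d_i,\rho_i),\qquad H=\sum_i\frac1{D_i}.$$

The sum $H$ is a truncated version of the normalizer $\sum_i1/d_i$ in Weiszfeld's method [10]. Define $g>0$ and $\sigma>0$ by

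$$g=2\sigma(1+2\sigma)=\frac{\|u\|+2\varphi/r}{rH}.\tag{7}$$

Our Lyapunov function is

$$W=r\,\ell\bigl(\min(\sigma,\sigma_*)\bigr).\tag{8}$$

It is locally Lipschitz along the trajectory, and $r\le W\le\Lambda r$. In the limiting scene of Theorem III.2, we have $\sigma=\sin(\theta/2)$, and $W$ is exactly the remaining length.

We will prove $W'\le-1$ almost everywhere. Since $W'$ is invariant under scaling of the scene, **we normalize $r=1$ at the point under consideration.** For each landmark, set

$$\mu_i=\frac{d_i}{D_i},\qquad \nu_i=\frac{\rho_i}{D_i},\qquad v_i=\frac{D_i}{2}(\beta_i-\beta_{gi}),\qquad \tau_i=\beta_i\cdot T,$$

$$X_i=\frac{1-\tau_i^2}{\mu_i}+4\nu_i\|v_i\|^2,\qquad \Pi_i=\|v_i-\gamma T\|^2+\mu_i\nu_i\|v_i\|^2.$$

Let $y_i=\tau_i/d_i$ if $d_i>\rho_i$, and $y_i=0$ otherwise. Then $D_i'=-D_iy_i$ almost everywhere.

We write $E$ for the average over the landmarks with weights $1/(HD_i)$, and put

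$$a=\frac{\|u\|}{2H},\qquad \chi=E\bigl[\nu\|v\|^2\bigr],\qquad b=1+2\gamma.$$

**Lemma IV.1.** We have $\sigma\le\gamma$, and

$$E[\Pi]=\gamma(\gamma-a),\qquad b(\gamma-a)+2\chi=(\gamma-\sigma)(b+2\sigma).\tag{9}$$

Moreover, almost everywhere,

$$-g'=E[X]+\frac{4(1-\gamma)}{b}\chi+\frac{2(1-\gamma^2)}{b}g-gE[\gamma-y].\tag{10}$$

*Proof.* By definition, $E[v]=aT$ and $E[\mu\|v\|^2]=\varphi/(2H)$. Equation (6) reads $v_i\cdot e=(\mu_i+\nu_i)\|v_i\|^2$. Averaging it and using (7) gives

$$\frac{\varphi}{2H}=a\gamma-\chi,\qquad g=2ab-4\chi.\tag{11}$$

Since $\max(\mu_i,\nu_i)=1$, we have $1+\mu_i\nu_i=\mu_i+\nu_i$. Hence $E[\Pi]=a\gamma-2a\gamma+\gamma^2$, which is the first identity in (9). By (11), both sides of the second identity equal $b\gamma-g/2$. As $\Pi_i\ge0$ and $\chi\ge0$, these identities give $\sigma\le\gamma$.

Next, we have

$$\|u\|'=-\sum_i\frac{1-\tau_i^2}{d_i},\qquad \varphi'=-\|u\|,\qquad \frac{H'}{H}=E[y].$$

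Differentiating (7) therefore yields

$$-g'=E\Bigl[\frac{1-\tau^2}{\mu}\Bigr]+4a-4\gamma(a\gamma-\chi)-gE[\gamma-y].$$

Substituting $a=(g+4\chi)/(2b)$ gives (10). ∎

### B. Decrease along trajectories

The main step is an inequality for a single landmark. It involves only the triangle $x,x_g,x_i$ and the unit vector $T$, which is why $n$ and $N$ do not appear in the result.

**Lemma IV.2.** Suppose that $0\le g\le5\gamma$, and that the numbers $\Theta,\Omega$ satisfy

$$\Theta\ge\max\bigl\{g,\ 2g-\gamma,\ \sqrt\gamma\,(g+1-\gamma)\bigr\},\qquad \Omega\ge\max\{0,\ g-\gamma\}.\tag{12}$$

Then, for every $i$,

$$X_i+\frac{\Theta\,\Pi_i+\Omega\,\nu_i\|v_i\|^2}{\gamma}\ \ge\ 1-\gamma^2+g(\gamma-y_i).\tag{13}$$

See Appendix A for the proof. The next lemma, proved in Appendix B, supplies the multipliers.

**Lemma IV.3.** Let $0<\sigma\le\gamma\le1$ with $\sigma<\sigma_*$. Put $g=2\sigma(1+2\sigma)$ and $J=A(\sigma)/q(\sigma)$. Then $g\le5\gamma$, and (12) holds for

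$$\Theta=\frac{b(1+4\sigma)(J-\gamma)-8\sigma(1-\gamma^2)}{b+2\sigma},\qquad \Omega=\frac{\gamma\bigl(4(1-\gamma)+2\Theta\bigr)}{b}.\tag{14}$$

We now average over the landmarks.

**Proposition IV.4.** We have $W'\le-1$ almost everywhere.

*Proof.* The function $\ell(\min(\sigma,\sigma_*))$ is $C^1$ in $\sigma$, because $q(\sigma_*)=0$. If $\sigma\ge\sigma_*$, then Lemma IV.1 gives

$$-W'=\Lambda\gamma\ge\Lambda\sigma_*=1.$$

Suppose that $\sigma<\sigma_*$. Average (13) with the multipliers (14), and insert the result in (10). Using (9), we get

$$-g'\ge\frac{(1-\gamma^2)(b+2g)-\Theta(\gamma-\sigma)(b+2\sigma)}{b}.$$

We have $b+2g=b(1+4\sigma)-8\sigma(\gamma-\sigma)$. Together with the definition of $\Theta$, this gives

$$\frac{-g'}{1+4\sigma}\ge1-\gamma^2-(\gamma-\sigma)(J-\gamma)=\frac{1-\gamma\ell}{q}.$$

The last equality uses $1/q=1+\sigma J$ and $\ell/q=J+\sigma$, both from (5). Finally, $g'=2(1+4\sigma)\sigma'$, so

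$$-W'=\gamma\ell-2q\sigma'=\gamma\ell+q\,\frac{-g'}{1+4\sigma}\ge1.\qquad∎$$

### C. The closed-loop system

It remains to treat trajectories that meet a landmark. We use a standard stability property of convex gradient flows.

**Lemma IV.5.** Let convex functions $\varphi_\varepsilon$ converge to $\varphi$ uniformly on bounded sets, and let $x_g$ minimize all of them. Any common upper bound on the ratio in (4) for the flows of the $\varphi_\varepsilon$ also holds for the flow of $\varphi$.

*Proof.* Trajectories $x$ and $x_\varepsilon$ with the same initial point stay in the ball $B$ of radius $r(0)$ around $x_g$. The subgradient inequality gives

$$\frac{d}{dt}\frac{\|x-x_\varepsilon\|^2}{2}\le\varphi(x_\varepsilon)-\varphi(x)+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_\varepsilon)\le2\sup_B|\varphi-\varphi_\varepsilon|.$$

Thus $x_\varepsilon\to x$ uniformly on $[0,t_1]$. Length is lower semicontinuous under uniform convergence. ∎

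We can now prove our second main result.

**Theorem IV.6.** In every scene, every ALV trajectory has length at most $\Lambda\|x(0)-x_g\|$. For all $n,N\ge2$,

$$\min_{f\ \mathrm{admissible}}S_{n,N}(f)=S_{n,N}(1-c)=\Lambda.$$

*Proof.* The field is smooth near $x_g$ and vanishes there, so a nonconstant trajectory never reaches $x_g$ in finite time. If it also avoids the landmarks, Proposition IV.4 gives

$$\int_0^{t_1}\|\dot x\|\,dt\le W(0)-W(t_1)\le\Lambda r(0)-r(t_1).$$

For a general trajectory, embed the scene in $\mathbb R^{n+1}$ and replace each $x_i$ by the two landmarks $(x_i,\pm\varepsilon)$. By symmetry, trajectories starting in $\mathbb R^n\times\{0\}$ stay there. They avoid the new landmarks, so the bound applies to them. On this hyperplane, half the new cost converges to $\varphi$ uniformly on bounded sets. Lemma IV.5 gives $S_{n,N}(1-c)\le\Lambda$. The lower bound is Theorem III.2. ∎

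The upper bound also holds if the terms of $\varphi$ carry positive weights. The proof is the same, with the weights inserted in $u$, $H$ and $E$.

In particular, it applies to the gradient flow of the Fermat–Weber cost $\sum_iw_i\|x-x_i\|$, when the points are not collinear and the minimizer $x_g$ is not one of them. Indeed, $\sum_iw_i\beta_{gi}=0$ in that case, so this cost differs from the weighted ALV cost by a constant.

## V. FUNCTIONS OUTSIDE THE ADMISSIBLE FAMILY

Theorem III.2 uses the second condition in (3), which is the one removed in [4] for formations. A weaker lower bound holds without it.

**Proposition V.1.** If $f$ is $C^1$, $f\ge0$ and $\dot f<0$ on some interval $(c_0,1)$, then $S_{n,N}(f)\ge\sqrt2$ for all $n,N\ge2$.

*Proof.* Take $\theta_0<\min(\pi/4,\arccos c_0)$ and put $h=\sin\theta_0$. Then $L\ge h$. Both values $a=\cos\theta_0\pm h$ are positive and give $\|x_0-(a,0)\|=\sqrt2\,h$. One of them satisfies $|p-a|\ge h$. Apply Lemma III.1. ∎

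It is possible to go below $\Lambda$ in the plane. For $f(c)=\sqrt{1-c^2}$, the term $d_if(c_i)$ is the distance from $x$ to the line through $x_g$ and $x_i$. Hence $\varphi$ is a norm of $x-x_g$, and its subgradient flow reaches home in finite time. The resulting law is discontinuous, but it still uses only bearings.

**Proposition V.2.** For $f(c)=\sqrt{1-c^2}$ and every $N\ge2$,

$$\sqrt2\le S_{2,N}(f)<1.54.$$

The lower bound follows from Proposition V.1. See Appendix C for the upper bound.

## VI. CONCLUSIONS

We have shown that the ALV method never travels more than $1.6837\ldots$ times the initial distance from home, and that no admissible reshaping function has a better guarantee. Within the family of [1], tuning $f$ may help on particular scenes, but it cannot improve the worst case.

Over the larger class of Proposition V.1, the optimal planar stretch lies between $\sqrt2$ and $1.54$. Its exact value remains open, as does the question of whether that class can beat $\Lambda$ in three dimensions for arbitrarily many landmarks.

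## APPENDIX

### A. Proof of Lemma IV.2

We omit the index $i$ and recall that $r=1$.

***Step 1) Identities.*** Put

$$\delta=d-\rho,\qquad z=v\cdot T,\qquad \zeta=\delta\tau.$$

Equation (1), its inner product with $T$, and its squared norm give, respectively,

$$e=\delta\beta+2\nu v,\qquad \zeta=\gamma-2\nu z,\qquad 1=\delta^2+4\mu\nu\|v\|^2.\tag{15}$$

We also have

$$\Pi\ge(\gamma-z)^2+\mu\nu z^2.\tag{16}$$

***Step 2) Three bounds on $X$.*** Since $\mu\le1$, we have $X\ge1-\tau^2+4\nu\|v\|^2$. By (15), $\tau^2\le\zeta^2+4\mu\nu\|v\|^2$. Hence

$$X\ge1-\zeta^2+4\nu(1-\mu)\|v\|^2.\tag{17}$$

Since $\nu\le1$, we also have

$$X\ge1-\tau^2+\|e-\delta\beta\|^2.\tag{18}$$

The last term is at least $1-(e\cdot\beta)^2$. The matrix $TT^\top+ee^\top$ has largest eigenvalue $1+\gamma$, so $\tau^2+(e\cdot\beta)^2\le1+\gamma$. Thus

$$X\ge1-\gamma.\tag{19}$$

Finally, $|e\cdot\beta-\gamma\tau|\le\|\beta-\tau T\|=\sqrt{1-\tau^2}$. It follows that $2\delta\,e\cdot\beta\le2\gamma\zeta+\delta^2+1-\tau^2$. Expanding (18) gives

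$$X\ge1-2\gamma\zeta.\tag{20}$$

***Step 3) The case $z\le0$.*** Here $\zeta\ge\gamma>0$. If $d>\rho$, this forces $\tau>0$, and otherwise $y=0$. So $y\ge0$ in both cases. Also,

$$\Pi\ge(\gamma-z)^2\ge\gamma(\gamma-2z)\ge\gamma\zeta.$$

By (17) and (19), $X\ge1-\min(\zeta^2,\gamma)$. It therefore suffices to show that

$$\Theta\zeta-\min(\zeta^2,\gamma)\ge g\gamma-\gamma^2\qquad\text{for all }\zeta\ge\gamma.$$

The left side is concave on $[\gamma,\sqrt\gamma]$ and nondecreasing afterwards. At $\zeta=\gamma$, the inequality reads $\Theta\ge g$. At $\zeta=\sqrt\gamma$, it reads $\Theta\ge\sqrt\gamma\,(g+1-\gamma)$. Both hold by (12).

***Step 4) The case $z>0$, $d>\rho$.*** Now $\mu=1$, $y=\tau/d$ and $\delta/d=1-\nu$. Multiplying the last identity in (15) by $y$ gives

$$y=(1-\nu)\zeta+4\nu\|v\|^2y.\tag{21}$$

Since $\beta$ and $e$ are unit vectors, $\|\beta/d-e\|=\|d\beta-e\|/d=\nu$. Hence $y\ge\gamma-\nu$, and so $\gamma y\ge-\nu^2/4$. Inserting this in (21), we obtain

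$$\gamma y\ge\gamma(1-\nu)\zeta-\nu^3\|v\|^2.\tag{22}$$

We claim that

$$\gamma(\gamma-y)\le2\Pi+\nu\|v\|^2,\tag{23}$$

$$\gamma(\gamma-y)\le X-1+\gamma^2+\Pi.\tag{24}$$

By (22), the right side of (23) minus its left side is at least

$$(2+3\nu-\nu^3)\|v\|^2-2(2+\nu-\nu^2)\gamma z+(2-\nu)\gamma^2=(2-\nu)\,\bigl\|(1+\nu)v-\gamma T\bigr\|^2.$$

This proves (23).

For (24), we must show that $X-1+\Pi+\gamma y\ge0$. If $\tau\le0$, then $\zeta\le0$. Using (20), (22) and $\Pi\ge\nu\|v\|^2$, we get

$$X-1+\Pi+\gamma y\ge-\gamma(1+\nu)\zeta+(\nu-\nu^3)\|v\|^2\ge0.$$

If $\tau>0$, then $\zeta>0$, and (21) gives $y\ge(1-\nu)\zeta$. Using (16), (17) and $\gamma=\zeta+2\nu z$, we get

$$\begin{aligned}X-1+\Pi+\gamma y&\ge-\zeta^2+\nu\bigl[(\gamma-z)^2+z^2\bigr]+\gamma(1-\nu)\zeta\\&=2\nu z\bigl[(1-2\nu+2\nu^2)z+\nu\zeta\bigr]\ge0.\end{aligned}$$

This proves (24).

If $g\ge\gamma$, add $(g-\gamma)/\gamma$ times (23) to (24). The result implies (13), because $\Theta\ge2g-\gamma$ and $\Omega\ge g-\gamma$.

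If $g<\gamma$, multiply (24) by $g/\gamma$. The result implies (13), because $\Theta\ge g$ and $X\ge1-\gamma^2$. The last bound follows from (17) when $0\le\zeta<\gamma$, and from (20) when $\zeta<0$.

***Step 5) The case $z>0$, $d\le\rho$.*** Now $\nu=1$ and $y=0$. We must show that

$$Z:=\frac{X-1+\gamma^2}{\gamma}+\frac{\Theta\,\Pi+\Omega\|v\|^2}{\gamma^2}\ \ge\ g.$$

If $z\ge\gamma$, then $\zeta\le-\gamma$, and (20) gives $Z\ge3\gamma+\Omega\ge g$.

Otherwise, write $z=\gamma\xi$ with $0<\xi<1$. By (16) and (17),

$$Z\ge\Theta(1-\xi)^2+4\gamma\,\xi(1-\xi)+\bigl[\mu\Theta+4(1-\mu)\gamma+\Omega\bigr]\xi^2.$$

Let $M=\max(g,\,2g-2\gamma)$. Then $\Theta\ge M$. Since $g\le5\gamma$, we also have $4\gamma+\Omega\ge g+3\gamma\ge M$. The coefficient of $\xi^2$ is therefore at least $M$. With $\lambda=2\xi(1-\xi)\in[0,\frac12]$, we conclude that

$$Z\ge(1-\lambda)M+2\lambda\gamma\ge\min\bigl(M,\ \tfrac12M+\gamma\bigr)\ge g.\qquad∎$$

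### B. Proof of Lemma IV.3

Since $\sigma\le\gamma$ and $\sigma<3/5$, we have $g\le4.4\,\gamma$. From $A\ge1+\sigma$, we get

$$J=\frac{A}{1-\sigma A}\ge\frac{1+\sigma}{1-\sigma-\sigma^2}\ge1+2\sigma+3\sigma^2+5\sigma^3+8\sigma^4.$$

Put $w=1-\gamma$. Rearranging (14) gives

$$\begin{aligned}(b+2\sigma)\Theta&=b(1+4\sigma)(J-1)+w(b-4\sigma)\\&\ge b\,(2\sigma+11\sigma^2+17\sigma^3+28\sigma^4)+w(b-4\sigma).\end{aligned}\tag{25}$$

Subtracting $(b+2\sigma)g$ and discarding nonnegative terms, we find

$$(b+2\sigma)(\Theta-g)\ge(3+14\gamma)\sigma^2+w(b-4\sigma).\tag{26}$$

We verify the conditions in (12) in turn.

**1) $\Theta\ge2g-\gamma$.** By (25),

$$(b+2\sigma)(\Theta-2g+\gamma)\ge b\,(1-2\sigma+3\sigma^2+17\sigma^3+28\sigma^4)-4\sigma+6\gamma\sigma-8\sigma^2-16\sigma^3.$$

The right side increases with $\gamma$. At $\gamma=\sigma$, it equals

$$(1-4\sigma+62\sigma^4)+(7\sigma^3-3\sigma^2)+56\sigma^5.$$

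On $\sigma\ge0$, the first bracket has minimum $1-3\cdot62^{-1/3}>1/5$, and the second has minimum $-4/49$. The sum is therefore positive.

**2) $\Theta\ge g$.** If $g\ge\gamma$, this follows from 1). Otherwise $\sigma<1/2$, so $b-4\sigma\ge1-2\sigma>0$, and (26) applies.

**3) $\Theta\ge\sqrt\gamma\,(g+w)$.** We have $1-\sqrt\gamma=w/(1+\sqrt\gamma)$. Also, $b\ge\frac78(1+\sqrt\gamma)$, because $1+16\gamma\ge8\sqrt\gamma$. Using (26) and $g\ge2\sigma$, we get

$$\begin{aligned}(b+2\sigma)\bigl(\Theta-\sqrt\gamma\,(g+w)\bigr)&\ge(3+14\gamma)\sigma^2-6\sigma w+\tfrac78w(2\sigma+w)\\&=(3+14\gamma)\sigma^2-\tfrac{17}4\sigma w+\tfrac78w^2.\end{aligned}$$

If $\gamma\le1/6$, then $\sigma\le w/5$, and the last two terms have a nonnegative sum. If $\gamma\ge1/6$, the quadratic form in $(\sigma,w)$ is positive definite, since $4\cdot\frac{16}{3}\cdot\frac78>(\frac{17}{4})^2$.

**4) $\Omega\ge\max(0,\,g-\gamma)$.** By 2), $\Omega\ge0$. By 1),

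$$b\,(\Omega-g+\gamma)\ge5\gamma-4\gamma^2-g(1-2\gamma).$$

This is positive when $\gamma\ge1/2$. When $\gamma<1/2$, we have $g(1-2\gamma)\le2\gamma(1-4\gamma^2)\le2\gamma$, while $5\gamma-4\gamma^2\ge3\gamma$. ∎

### C. Proof of Proposition V.2

Put $x_g=0$. Each term of $\varphi$ has the form $|n_i\cdot x|$ for a unit vector $n_i$. It can be approximated by the norm $\bigl((n_i\cdot x)^2+\varepsilon^2\|x\|^2\bigr)^{1/2}$. By Lemma IV.5, it suffices to bound the total length for a norm $\varphi$ that is smooth away from $0$.

***Step 1) Normalization.*** After a rotation, a reflection and rescalings, we may assume that

$$x(0)=(\cos\psi_0,\sin\psi_0),\qquad \nabla\varphi(x(0))=(0,1),\qquad 0<\psi_0\le\pi/2.$$

Write $\varphi=rG(\psi)$ in polar coordinates. Convexity and symmetry give $G(\psi)\ge|\sin\psi|$, with equality at $\psi_0$.

Let $k=G^{-1}\,dG/d\psi$. The rays on which $k=0$ are invariant. If $\psi_0=\pi/2$, the path is straight. Otherwise, $k>0$ along the whole path, $\psi$ decreases, and

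$$d\log r=\frac{d\psi}{k},\qquad d\log G=k\,d\psi.\tag{27}$$

***Step 2) The part with $\psi\ge0$.*** By convexity, the polar angle $\psi+\arctan k$ of the gradient is nondecreasing in $\psi$. On this part it therefore lies in $[0,\pi/2]$, and both coordinates of $x$ are nonincreasing. If $\psi$ stays positive until the robot is home, the length is at most $\cos\psi_0+\sin\psi_0\le\sqrt2$.

Otherwise, the path reaches a point $(r_1,0)$ with $r_1>0$, after a length of at most $\sqrt2-r_1$. By (27) and the Cauchy–Schwarz inequality,

$$\log\frac1{r_1}\cdot\log\frac{\sin\psi_0}{G(0)}\ge\psi_0^2.$$

The arithmetic–geometric mean inequality then gives

$$r_1\sqrt{G(0)}\le\sqrt{\psi_0}\,\exp(-\sqrt2\,\psi_0)<0.361.\tag{28}$$

***Step 3) The remaining part.*** Suppose that the path has reached the angle $-\alpha<0$. Along the way, $|\sin\psi|\le G(\psi)\le G(0)<1$. Hence $\alpha<\pi/2$, and

$$\int_{-\alpha}^0k\,d\psi\le\log\frac{G(0)}{\sin\alpha}\le\log\frac{\pi G(0)}{2\alpha}.$$

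The length of this part exceeds the decrease of $r$ by $\int_{-\alpha}^0rj\,d\psi$, where $j=(\sqrt{1+k^2}-1)/k$. We have $j^2/k=j(1-j^2)/2\le3^{-3/2}$. By the Cauchy–Schwarz inequality, the excess is at most

$$3^{-3/4}\,r_1\Bigl(\alpha\log\frac{\pi G(0)}{2\alpha}\Bigr)^{1/2}\le3^{-3/4}\,r_1\Bigl(\frac{\pi G(0)}{2\exp(1)}\Bigr)^{1/2}<0.334\,r_1\sqrt{G(0)}.$$

By (28), this is less than $0.121$. The total length is therefore at most $(\sqrt2-r_1)+r_1+0.121<1.54$. ∎
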